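# Exact Contagion Thresholds for Joint Minimum Covariance Determinant Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint minimum covariance determinant (MCD) estimators fit several classes at once through a shared covariance factor. Their breakdown theory stops when the first class fails. We ask how many classes must fail before the clean classes fail as well. For a broad family of shared structures, we show that the answer is a sharp threshold, determined by the best exponent in a reverse Hadamard inequality. It is the same for casewise and cellwise trimming and does not depend on the clean data. If the classes share correlations, or off-diagonal covariances, supported on a graph $G$, the threshold is $\min_U \operatorname{msr}(G[U])/|U|$, where $\operatorname{msr}$ is the minimum semidefinite rank. It is therefore $1/q$ for an unrestricted common correlation matrix in dimension $q$, and exactly $1/2$ for every triangle-free graph with an edge. We also determine the thresholds for concentration graphs and directed acyclic graphs. In particular, a common tridiagonal correlation matrix has threshold $1/2$, whereas one with a tridiagonal inverse has threshold $1/q$.

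## 1. Introduction

Detectors of generated text and adversarial inputs often score a sample by its Mahalanobis distance to several reference classes. Reference data are commonly collected class by class, so a faulty source may ruin some classes and leave the others intact. Zhang, Hu, Peng and Tian [1] estimate the class covariances jointly. They combine the casewise MCD [2] and the cellwise MCD [3] with the factorization $\Sigma^{(k)}=\Theta\odot\Gamma^{(k)}$, adapted from [4]. They prove that all estimates stay bounded as long as every class contains no more outliers than it may trim. Their definition counts the failure of one class as a failure of the whole estimator. This leaves a natural question: *when does the shared factor carry breakdown from the ruined classes to the clean ones?*

Several lines of work are close to this question. The multi-group breakdown bounds of Puchhammer, Wilms and Filzmoser [5] also concern the first failure. Draisma, Kuhnt and Zwiernik [6] bound the breakdown point of equivariant estimators in a single Gaussian graphical model. Maronna [7] showed that M-estimators of scatter have breakdown point at most $1/(q+1)$, and Tyler [8] traced this to outliers lying in a subspace. Robust multi-task learning allows entire tasks to be corrupted and studies error rates on the remaining tasks [9, 10]. To our knowledge, none of these works determines how the spread of breakdown depends on the covariance structure being shared.

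We answer the question for the trimmed likelihoods of [1]. The penalty of [1] couples the classes through a common zero pattern and is the simplest member of our family. Our main interest is in the members for which $\Theta$ also carries common values.

Several ingredients come from earlier work. Comparison with a fit to the clean cells follows [1, 3], and the use of collinear outliers follows [7, 8]. Lemma A.1 is the Gaussian form of Shearer's inequality [11]. The use of a greedy basis and summation by parts is familiar from Brascamp–Lieb theory [12]. The contributions are these:

1. We prove that contagion has a sharp threshold and express it as the optimal exponent in a determinant inequality. The result covers casewise and cellwise trimming, hard constraints and a large class of penalties. It strengthens the boundedness theorems of [1], which treat the case where no class is ruined.
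2. We prove a reverse Hadamard inequality with optimal exponent for every zero pattern. It links the threshold to Erdős's problem on nearly orthogonal vectors.
3. We compute the threshold for every covariance graph, concentration graph and directed acyclic graph. For casewise trimming we also compute it when some covariances are shared and the others are unrestricted.

Section 2 defines the estimators, Section 3 states the results, and Section 4 evaluates them on common patterns. Section 5 concludes. The proofs are in the appendices.

## 2. Multi-class robust estimation with shared structure

Write $[q]=\{1,\dots,q\}$, and let $X[A]$ and $x[A]$ denote the principal submatrix and the subvector indexed by $A$. For a graph $G$ on $[q]$, a symmetric matrix has *pattern $G$* if its off-diagonal entries vanish at all non-edges.

### 2.1 Casewise and cellwise objectives

Class $k\in[K]$ has rows $z_1^{(k)},\dots,z_{n_k}^{(k)}\in\mathbb R^q$. Fix $a_k>0$ and integers $h_k\ge2$ with $n_k/2<h_k\le n_k$. A *mask* specifies the set $A_i^{(k)}\subseteq[q]$ of retained cells in each row. A casewise mask retains exactly $h_k$ complete rows and nothing else. A cellwise mask retains at least $h_k$ cells in every column. Omitting class superscripts on the right, put

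$$
Q_k=\sum_{i=1}^{n_k}(z_i-\mu)[A_i]^\top\,\Sigma[A_i]^{-1}\,(z_i-\mu)[A_i],
\qquad
L_k=\sum_{i=1}^{n_k}\ln\det\Sigma[A_i]+Q_k .
$$

Empty rows contribute zero. We minimize

$$
\sum_{k=1}^K L_k+\Phi+P(\Sigma^{(1)},\dots,\Sigma^{(K)})
\quad\text{subject to}\quad \Sigma^{(k)}\succeq a_kI \tag{1}
$$

over locations, matrices and masks. Here $P$ is the coupling penalty. The term $\Phi$ collects the $\ln(2\pi)$ terms and the fixed flagging costs of [1]. It depends only on the masks and is therefore bounded.

Fix any $\eta>0$. An *estimate* is a feasible point whose objective is within $\eta$ of the infimum. This includes every exact minimizer.

### 2.2 Sharing models

**Definition 2.1.** A *sharing model* $\mathcal M$ is a family of sets of positive definite matrices, called *fibres*. We require that every positive multiple of a fibre is a fibre, and that some fibre contains all positive diagonal matrices. A tuple $(\Sigma^{(1)},\dots,\Sigma^{(K)})$ *follows* $\mathcal M$ if its members lie in one fibre.

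A fibre consists of the matrices compatible with one value of the shared factor. Taking each $\Gamma^{(k)}$ of rank one gives the common correlation model [13], with fibres

$$
\{\Theta\odot\gamma\gamma^\top:\gamma\in(0,\infty)^q\}.
$$

We consider three ranges for the positive definite correlation matrix $\Theta$:

- $\mathcal M_{\rm cor}(G)$: the matrix $\Theta$ has pattern $G$.
- $\mathcal M_{\rm con}(G)$: the matrix $\Theta^{-1}$ has pattern $G$.
- $\mathcal M_{\rm dag}(D)$: the matrix $\Theta$ is the correlation matrix of a system $z_j=\sum_{i\to j}c_{ij}z_i+\epsilon_j$ on a directed acyclic graph $D$, with uncorrelated errors.

Taking $\gamma_{ij}^{(k)}=1$ on the edges of $G$ shares covariances instead:

- $\mathcal M_{\rm cov}(G)$: matrices in a fibre agree on the edges and have pattern $G$.
- $\mathcal M_{\rm free}(G)$: matrices in a fibre agree on the edges and are otherwise unrestricted.

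In all five models the variances are class-specific.

### 2.3 Coupling penalties

The distance of a tuple from the model is

$$
\delta(\Sigma)=\inf\{s\ge0:\ \Sigma^{(k)}\preceq\widetilde\Sigma^{(k)}\preceq e^s\Sigma^{(k)}\text{ for all }k,\text{ for some }\widetilde\Sigma\text{ following }\mathcal M\}.
$$

It is finite because diagonal tuples follow $\mathcal M$.

**Definition 2.2.** A penalty $P$ on feasible tuples, with values in $[0,\infty]$, is *admissible* if it vanishes on those that follow $\mathcal M$ and satisfies $P\ge\psi(\delta)$ for some function $\psi$ with $\psi(s)/s\to\infty$ as $s\to\infty$.

The hard constraint that the tuple follow $\mathcal M$ is admissible, and so is $\lambda\delta^2$ for $\lambda>0$. For $\mathcal M_{\rm cov}(G)$ and any $\lambda_1,\lambda_2,\lambda_3>0$, Appendix A.2 shows that

$$
P_G=2\sqrt{\lambda_1\lambda_2}\sum_{i\ne j,\ ij\notin G}\Big(\sum_k|\sigma_{ij}^{(k)}|\Big)^{1/2}
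+\lambda_3\sum_{ij\in G}\sum_{k<l}|\sigma_{ij}^{(k)}-\sigma_{ij}^{(l)}| \tag{2}
$$

is admissible. Its first term is the penalty of [1] on the non-edges, minimized over factorizations as in [4]. The edgeless graph thus gives the original objectives.

## 3. Theoretical properties

### 3.1 The contagion threshold

Fix arbitrary clean data and a vector $\mathbf r=(r_1,\dots,r_K)$. Casewise contamination replaces at most $r_k$ rows of class $k$. Cellwise contamination replaces at most $r_k$ cells in each column of class $k$. Each estimator is studied under its own type of contamination. The set of *overrun* classes and their weight are

$$
B=\{k:r_k>n_k-h_k\},\qquad \pi=\frac{\sum_{k\in B}h_k}{\sum_{k=1}^Kh_k}.
$$

When the $h_k$ are equal, $\pi$ is the fraction of classes that are overrun.

**Definition 3.1.** A model has *contagion threshold* $\tau$ if the following hold for all clean data, all constants of Section 2.1 and all admissible penalties.

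1. If $\pi<\tau$, then $\widehat\mu^{(l)}$ and $\widehat\Sigma^{(l)}$ are bounded for every $l\notin B$, uniformly over contaminated samples and estimates.
2. If $\pi>\tau$, there is a sequence of contaminated samples, unchanged outside $B$, along which every choice of estimates satisfies $\lambda_{\max}(\widehat\Sigma^{(l)})\to\infty$ for **all** $l\in[K]$.

The deficit in Hadamard's inequality is

$$
\Delta(X)=\sum_j\ln x_{jj}-\ln\det X\ \ge0 .
$$

It depends only on the correlation matrix of $X$. Let $\kappa(\mathcal M)$ be the infimum of those $\kappa\ge0$ for which some constant $C$ satisfies

$$
\Delta(X)\le\kappa\ln\det Y+C\quad\text{whenever }X,Y\succeq I\text{ lie in a common fibre}. \tag{3}
$$

**Theorem 3.1 (Contagion threshold).** *If $\kappa(\mathcal M)<\infty$, then the casewise and the cellwise estimator both have contagion threshold*

$$
\tau(\mathcal M)=\frac1{1+\kappa(\mathcal M)}.
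$$

*Above the threshold, it suffices to replace $n_k-h_k+1$ rows of each class $k\in B$, with all replacement points in a given sample lying on one line.*

Theorem 3.1 expresses a competition between the classes. An overrun class can save $h_k\Delta(X)$ by adopting a nearly singular structure aligned with its outliers. A clean class can adopt that structure only by inflating its variances, at cost $h_l\ln\det Y$. The threshold is the weight at which the savings overtake the costs. In particular, multiplying an admissible penalty by a small positive constant does not move it.

### 3.2 Thresholds of graphical models

The *minimum semidefinite rank* $\operatorname{msr}(G)$ is the least rank of a real positive semidefinite matrix with unit diagonal and pattern $G$. Equivalently, it is the least dimension in which the vertices can be assigned unit vectors with non-adjacent vertices orthogonal [14, 15]. Define

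$$
\rho(G)=\min_{\varnothing\ne U\subseteq[q]}\frac{\operatorname{msr}(G[U])}{|U|}.
$$

**Theorem 3.2 (Reverse Hadamard inequality).** *For every graph $G$ there is a constant $C_G$ such that, if $X,Y\succeq I$ have pattern $G$ and equal off-diagonal entries, then*

$$
\Delta(X)\le(1-\rho(G))\sum_j\ln y_{jj}+C_G . \tag{4}
$$

*In particular,*

$$
\det Y\ge e^{-C_G}\Big(\prod_jy_{jj}\Big)^{\rho(G)}. \tag{5}
$$

*In neither inequality can $\rho(G)$ be replaced by a larger number.*

The diagonals of $X$ and $Y$ in (4) need not be comparable, and their entries may grow at unrelated rates. The proof relates them through a matching argument.

Let $\operatorname{comp}(G)$ be the number of vertices in a largest connected component of $G$. Let $\operatorname{desc}(D)$ be the largest number of descendants of a vertex of $D$, counting the vertex itself.

**Theorem 3.3 (Graphical thresholds).** *For both estimators,*

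$$
\tau(\mathcal M_{\rm cor}(G))=\tau(\mathcal M_{\rm cov}(G))=\rho(G),
$$

$$
\tau(\mathcal M_{\rm con}(G))=\frac1{\operatorname{comp}(G)},\qquad
\tau(\mathcal M_{\rm dag}(D))=\frac1{\operatorname{desc}(D)}.
$$

Theorem 3.3 shows that the number of shared parameters does not determine robustness. A complete bipartite pattern shares $\lfloor q^2/4\rfloor$ correlations at threshold $1/2$. A path in the inverse shares only $q-1$ parameters, at threshold $1/q$.

Theorem 3.1 does not cover $\mathcal M_{\rm free}(G)$ in general, since a class can become nearly singular through its unshared entries. There the complement graph $\overline G$ takes over.

**Theorem 3.4 (Unrestricted non-edges).** *For the casewise estimator, $\mathcal M_{\rm free}(G)$ has contagion threshold $1/\operatorname{msr}(\overline G)$.*

### 3.3 Slowly growing penalties

**Proposition 3.5.** *Let $\mathcal M$ be any sharing model and let $P=\lambda\delta$ with $0<\lambda<\min_kh_k$. For both estimators and every $\mathbf r$, the estimates of all classes outside $B$ are uniformly bounded.*

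Thus the growth condition in Definition 2.2 cannot be weakened to linear growth. Such a penalty is also a remedy: it pulls the classes toward the shared structure without transmitting breakdown.

## 4. Applications to common dependence patterns

Let $\omega$ and $\chi$ denote the clique and chromatic numbers. A clique can be represented by one repeated vector, and an independent set requires orthonormal vectors. Hence

$$
1/\chi(G)\le\rho(G)\le1/\omega(G),\qquad \omega(G)\le\operatorname{msr}(\overline G)\le\chi(G).
$$

Rosenfeld [16], answering a question of Erdős, showed that a triangle-free graph on $m$ vertices has $\operatorname{msr}\ge m/2$. This form of his result is [15, Theorem 9] with $t=3$. It follows that **$\rho(G)=1/2$ for every triangle-free graph with an edge**, whatever its chromatic number. These facts give the following table. Its entry $1/3$ also uses the fact that orthogonality graphs in the plane are bipartite.

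| Graph $G$ on $q\ge2$ vertices | $\mathcal M_{\rm cor}$, $\mathcal M_{\rm cov}$ | $\mathcal M_{\rm con}$ | $\mathcal M_{\rm free}$ (casewise) |
|---|---|---|---|
| No edges | $1$ | $1$ | $1$ |
| Disjoint cliques, the largest of size $m$ | $1/m$ | $1/m$ | $1/m$ |
| Tree | $1/2$ | $1/q$ | $1/2$ |
| Odd cycle, $q\ge5$ | $1/2$ | $1/q$ | $1/3$ |
| Band of width $w$, $1\le w<q$ | $1/(w+1)$ | $1/q$ | $1/(w+1)$ |
| Complete | $1/q$ | $1/q$ | $1/q$ |

For example, take ten classes with equal $h_k$ in dimension $70$. With a common tridiagonal correlation matrix, four overrun classes cannot break any other class, while six can break all of them. If the inverse is tridiagonal instead, one overrun class can break all ten.

The choice $h_k=n_k$ is allowed. Thus even the untrimmed Gaussian likelihood, with eigenvalue floors and a common triangle-free correlation pattern, protects the clean classes whenever they hold more than half of the observations.

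Cliques do not determine the threshold. Füredi and Stanley [17] found 24 nonzero vectors in $\mathbb R^4$ with an orthogonal pair among any six. Their non-orthogonality graph has $\omega\le5$ but $\rho\le1/6$. Alon and Szegedy [18] constructed at least $d^{\,c\log(k+2)/\log\log(k+2)}$ nonzero vectors in $\mathbb R^d$ with an orthogonal pair among any $k+1$, for an absolute $c>0$. So for every $\varepsilon>0$ there are arbitrarily large graphs with bounded clique number and threshold $\rho(G)\le q^{-1+\varepsilon}$.

Finally, the sparsity term inherited from [1] can protect the clean classes. Alon [19] constructed triangle-free graphs whose complements have Lovász number $\vartheta(\overline G)\ge cq^{1/3}$, and $\operatorname{msr}\ge\vartheta$ by [14]. On these graphs, penalty (2) has threshold $1/2$. Deleting its first term lowers the casewise threshold to $O(q^{-1/3})$.

## 5. Conclusion

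Breakdown spreads through a shared covariance structure at a sharp threshold. For the standard Gaussian graphical models, that threshold is an explicit graph parameter.

We make no claim when $\pi=\tau$, and the constant in Theorem 3.2 is not explicit. For cellwise trimming in $\mathcal M_{\rm free}(G)$, our proof gives only the explosion half of Theorem 3.4. Like the breakdown theorems of [1], the results concern minimization of the objective and say nothing about other stationary points of an iterative algorithm.

## Appendix A. Details and auxiliary lemmas

### A.1 Conventions

Rescaling all data by one constant preserves the model, the distance $\delta$, admissibility and the boundedness of $\Phi$. We therefore assume $\min_ka_k=1$ and put $a=\max_ka_k$. Every feasible matrix is then $\succeq I$, and $aX$ is feasible in every class whenever $X\succeq I$.

Write $L=\sum_kL_k$, $H_1=\sum_{k\in B}h_k$ and $H_0=\sum_{k\notin B}h_k$. A *model point* is a feasible point whose matrices follow $\mathcal M$. Constants $C$ may change from line to line. They never depend on the contaminated values or on the choice of estimate.

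We use three standard facts about Mahalanobis distances. The sum $Q_k$ does not increase when $\Sigma^{(k)}$ increases in the semidefinite order. It does not increase when more cells are flagged. For every retained cell,

$$
Q_k\ge(z_{ij}^{(k)}-\mu_j^{(k)})^2/\sigma_{jj}^{(k)}. \tag{6}
$$

### A.2 Admissibility of the penalty (2)

Clearly $P_G$ vanishes on tuples following $\mathcal M_{\rm cov}(G)$. Suppose $P_G(\Sigma)=p$. Form $\Sigma_0^{(k)}$ from $\Sigma^{(k)}$ by copying the edge entries of $\Sigma^{(1)}$ and setting the non-edge entries to zero. The spectral norm of the change is at most $d=C(p+p^2)$, so

$$
\Sigma^{(k)}\preceq\Sigma_0^{(k)}+dI\preceq(1+2d)\Sigma^{(k)}.
$$

The middle tuple follows the model. Hence $\delta\le2\ln(1+p)+C$, which proves admissibility. Leaving the non-edge entries unchanged shows in the same way that the second term of (2) is admissible for $\mathcal M_{\rm free}(G)$.

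### A.3 Three lemmas

**Lemma A.1.** *If $\Sigma\succeq I$, then $0\le\ln\det\Sigma[S]\le\ln\det\Sigma$ for every $S$. At every feasible point,*

$$
L_k\ge h_k\ln\det\Sigma^{(k)}+Q_k\ge0 .
$$

*Proof.* A principal minor is a product of successive conditional variances of $N(0,\Sigma)$. Each of these is at least one, which gives the first claim.

Let $c_j\ge0$ be the log conditional variance of coordinate $j$ given coordinates $1,\dots,j-1$. Conditioning on fewer coordinates can only increase a variance, so $\ln\det\Sigma[A]\ge\sum_{j\in A}c_j$. Sum this over the rows. Each $j$ is retained at least $h_k$ times, and $\sum_jc_j=\ln\det\Sigma$. ∎

**Lemma A.2.** *Let $P$ be admissible. For every estimate there is a model point with the same locations and masks such that*

$$
\widehat\Sigma^{(k)}\preceq\Sigma^{(k)}\preceq C\,\widehat\Sigma^{(k)}\quad\text{for all }k,
$$

*and whose loss $L$ exceeds that of any other model point by at most $C$.*

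*Proof.* Put $\delta=\delta(\widehat\Sigma)$. Choose a tuple following $\mathcal M$ with $\widehat\Sigma^{(k)}\preceq\Sigma^{(k)}\preceq e^{\delta+1}\widehat\Sigma^{(k)}$. Passing to this tuple does not increase any $Q_k$, and it raises the log determinants by at most $(\delta+1)q\sum_kn_k$ in total. It also removes the penalty. Near-optimality of the estimate gives

$$
\psi(\delta)\le(\delta+1)q\sum_kn_k+\eta ,
$$

so $\delta\le C$. The new point thus has loss within $C$ of that of the estimate. Since $P\ge0$, $P$ vanishes at model points and $\Phi$ is bounded, the last claim follows. ∎

**Lemma A.3.** *For every $X\succeq I$ there is $u\in\mathbb R^q$ with the following properties. Replace $n_k-h_k+1$ rows of any clean class $k$ by $u,2u,\dots,(n_k-h_k+1)u$. Then, with $C$ independent of $X$:*

*(a) At $\Sigma^{(k)}=aX$, some location and mask give $L_k\le h_k\ln\det X+C$.*

*(b) Every feasible point satisfies $Q_k\ge x_{jj}/(4\sigma_{jj}^{(k)})$ for all $j$. For every nonempty $S\subseteq[q]$, it also satisfies*

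$$
L_k\ge h_k\sum_{j\in S}\ln x_{jj}-h_k\Delta(\Sigma^{(k)}[S])-C .
$$

*Proof.* First, draw $v\sim N(0,X)$. Each event $|v_j|<\sqrt{x_{jj}}/(4q)$ has probability at most $1/(4q)$, and the event $v^\top X^{-1}v>2q$ has probability at most $1/2$. Fix $v$ outside all these events. Let $z_0$ bound the absolute values of the clean cells, and put $u=4q(z_0+1)v$. Then

$$
u^\top X^{-1}u\le C,\qquad |u_j|\ge(z_0+1)\sqrt{x_{jj}} .
$$

Taking location zero and any $h_k$ complete rows proves (a).

Second, each column has only $h_k-1$ clean cells. Every mask therefore retains a replaced cell and at least one other cell of that column. These two cells differ by at least $|u_j|-z_0\ge\sqrt{x_{jj}}$. One of them is at distance at least $\sqrt{x_{jj}}/2$ from $\mu_j^{(k)}$, and (6) gives the first part of (b).

Finally, put $s_j=\sigma_{jj}^{(k)}/x_{jj}$. By Lemma A.1,

$$
L_k\ge h_k\ln\det\Sigma^{(k)}[S]+Q_k
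\ge h_k\sum_{j\in S}\ln x_{jj}-h_k\Delta(\Sigma^{(k)}[S])+\sum_{j\in S}\Big(h_k\ln s_j+\frac1{4qs_j}\Big).
$$

Each term of the last sum is bounded below on $s_j>0$. ∎

## Appendix B. Proofs of the results

### B.1 Proof of Theorem 3.1

Write $\kappa=\kappa(\mathcal M)$. Since $\ln\det Y\ge0$, inequality (3) holds with every exponent larger than $\kappa$. By Lemma A.2, it suffices to prove both assertions for the model point attached to an estimate. Its matrices are denoted by $\Sigma^{(k)}$.

**First, suppose $\pi<1/(1+\kappa)$.** This means $\kappa H_1<H_0$. Choose $\kappa'>\kappa$ with $\kappa'H_1<H_0$, and let $Y$ have the smallest determinant among the $\Sigma^{(l)}$ with $l\notin B$. We build a competitor whose matrices are all diagonal, so that it is a model point.

For $k\in B$, keep the location and replace $\Sigma^{(k)}$ by $q\operatorname{diag}(\Sigma^{(k)})\succeq\Sigma^{(k)}$. In the cellwise case, flag further cells until exactly $h_k$ remain in each column. The new loss is at most

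$$
h_k\sum_j\ln\sigma_{jj}^{(k)}+Q_k+C
\le L_k+h_k\Delta(\Sigma^{(k)})+C
\le L_k+h_k\kappa'\ln\det Y+C ,
$$

by Lemma A.1 and (3). For $l\notin B$, use location zero, the matrix $aI$, and a mask that retains only clean cells. Such a mask exists because $r_l\le n_l-h_l$, and the resulting loss is at most $C$.

Comparing the two points by Lemma A.2 and applying Lemma A.1, we obtain

$$
H_0\ln\det Y\le\sum_{l\notin B}\big(h_l\ln\det\Sigma^{(l)}+Q_l\big)\le\kappa'H_1\ln\det Y+C . \tag{7}
$$

Thus $\ln\det Y\le C$, and then the middle sum is at most $C$. All eigenvalues are at least one, so $\Sigma^{(l)}$ is bounded for every $l\notin B$, and so is $Q_l$. Since $h_l>n_l-h_l\ge r_l$, every column of class $l$ contains a retained clean cell. Inequality (6) now bounds $\mu^{(l)}$.

**Second, suppose $\pi>1/(1+\kappa)$.** Then $H_0/H_1<\kappa$. By the definition of $\kappa$, there is a sequence of pairs $X,Y\succeq I$, each pair lying in a common fibre, with

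$$
H_1\Delta(X)-H_0\ln\det Y\to\infty . \tag{8}
$$

Contaminate the classes in $B$ as in Lemma A.3. The tuple with $aX$ on $B$ and $aY$ elsewhere follows the model. Use Lemma A.3(a) on $B$, and location zero with $h_l$ complete rows elsewhere. Lemma A.2 then gives

$$
L\le H_1\ln\det X+H_0\ln\det Y+C .
$$

On the other hand, Lemma A.3(b) with $S=[q]$, together with $L_l\ge0$ for $l\notin B$, gives

$$
L\ge H_1\sum_j\ln x_{jj}-\sum_{k\in B}h_k\Delta(\Sigma^{(k)})-C .
$$

By (8), these two bounds force $\sum_{k\in B}h_k\Delta(\Sigma^{(k)})\to\infty$. For every $l\in[K]$, inequality (3) bounds this sum by $(\kappa+1)H_1\ln\det\Sigma^{(l)}+C$. Hence $\det\Sigma^{(l)}\to\infty$ for every $l$. ∎

### B.2 Proof of Theorem 3.2

Write $\rho=\rho(G)$. If $G$ has no edge, then $\rho=1$ and $\Delta(X)=0$, so (4) holds. Otherwise $\rho\le1/2$.

Suppose that $\Delta(X)-(1-\rho)\sum_j\ln y_{jj}\to\infty$ along a sequence of pairs satisfying the hypotheses. Put $\alpha_j=\ln x_{jj}\ge0$ and $\beta_j=\ln y_{jj}\ge0$, and write $\alpha(S)$ and $\beta(S)$ for sums over $S$. After passing to a subsequence and relabeling the vertices, we may assume that

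$$
\alpha_1\ge\dots\ge\alpha_q\ge\alpha_{q+1}:=0
$$

and that the correlation matrix of $X$ converges to a matrix $R$. This limit is positive semidefinite with unit diagonal and pattern $G$, so

$$
\operatorname{rank}R[W]\ge\rho|W|\quad\text{for all }W\subseteq[q]. \tag{9}
$$

Let $F$ be the graph of nonzero off-diagonal entries of $R$. For $ij\in F$, the ratio $x_{ij}^2/(x_{ii}x_{jj})$ has a positive limit, while $x_{ij}^2=y_{ij}^2\le y_{ii}y_{jj}$. Therefore

$$
\alpha_i+\alpha_j\le\beta_i+\beta_j+O(1)\quad\text{for all }ij\in F. \tag{10}
$$

**First, we bound the deficit.** Write $R$ as the Gram matrix of $v_1,\dots,v_q$. Let $T$ be the set of $j$ with $v_j\in\operatorname{span}(v_1,\dots,v_{j-1})$, and let $S=[q]\setminus T$. The matrix $R[S]$ is nonsingular. Lemma A.1 gives $\ln\det X\ge\ln\det X[S]=\alpha(S)+O(1)$. Thus, with $U_m=\{1,\dots,m\}$,

$$
\Delta(X)\le\alpha(T)+O(1),\qquad |T\cap U_m|=m-\operatorname{rank}R[U_m]. \tag{11}
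$$

**Second, we compare the two diagonals.** Call $M\subseteq[q]$ *matchable* if some injection $f:M\to[q]$ sends each vertex to one of its neighbours in $F$. The matchable sets are the independent sets of a transversal matroid. By the deficiency form of Hall's theorem, its rank function is

$$
\nu(U)=\min_{J\subseteq U}\big(|U|-|J|+|N(J)|\big), \tag{12}
$$

where $N(J)\subseteq[q]$ is the set of vertices with an $F$-neighbour in $J$. Both facts are in [20, Chapters 22 and 39]. Choose a basis $M$ greedily in the order $1,\dots,q$, so that $|M\cap U_m|=\nu(U_m)$ for every $m$.

The arrows $j\to f(j)$, $j\in M$, split into vertex-disjoint cycles and maximal paths. Each cycle lies in $M$. Each path has the form $j_1\to\dots\to j_p\to j_{p+1}$, with only $j_{p+1}$ outside $M$. If $p$ were odd, we could pair consecutive vertices of the whole path and redefine $f$ to swap each pair. This would make $M\cup\{j_{p+1}\}$ matchable, although $M$ is a basis.

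So $p$ is even, and we can redefine $f$ to swap consecutive pairs among $j_1,\dots,j_p$. Doing this on every path makes $f$ a permutation of $M$. Summing (10) over the pairs $(j,f(j))$ and dividing by two gives

$$
\alpha(M)\le\beta(M)+O(1)\le\beta([q])+O(1). \tag{13}
$$

**Third, we show that for every $U$,**

$$
|U|-\operatorname{rank}R[U]\le(1-\rho)\,\nu(U). \tag{14}
$$

Let $J$ attain the minimum in (12). The set $J_0=J\setminus N(J)$ satisfies $N(J_0)\subseteq N(J)\setminus J$. Hence $|N(J_0)|-|J_0|\le|N(J)|-|J|$, and $J_0$ also attains the minimum. We may therefore assume $J\cap N(J)=\varnothing$.

Put $N_0=N(J)\cap U$ and $W=U\setminus(J\cup N_0)$. Then $\nu(U)\ge|W|+2|N_0|$. No edge of $F$ joins $J$ to $J\cup W$, so $R[J\cup W]$ is the direct sum of an identity matrix and $R[W]$. By (9), $\operatorname{rank}R[U]\ge|J|+\rho|W|$. Since $\rho\le1/2$,

$$
|U|-\operatorname{rank}R[U]\le|N_0|+(1-\rho)|W|\le(1-\rho)(2|N_0|+|W|),
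$$

which proves (14).

**Finally, we sum over the scales.** By (11) and (14), $|T\cap U_m|\le(1-\rho)|M\cap U_m|$ for every $m$. Summation by parts gives

$$
\alpha(T)=\sum_{m=1}^q(\alpha_m-\alpha_{m+1})\,|T\cap U_m|\le(1-\rho)\,\alpha(M).
$$

With (11) and (13), this yields $\Delta(X)\le(1-\rho)\beta([q])+O(1)$, a contradiction. So (4) holds, and (5) is the case $X=Y$.

For optimality, let $U$ attain $\rho$. Take a positive semidefinite matrix on $U$ with unit diagonal, pattern $G[U]$ and rank $\rho|U|$, and extend it by zeros to a $q\times q$ matrix $R_0$. For $X=Y=I+tR_0$ and $t\to\infty$,

$$
\sum_j\ln y_{jj}=|U|\ln t+O(1),\qquad \ln\det Y=\rho|U|\ln t+O(1). \tag{15}
$$

This rules out any larger value in (4) or (5). ∎

### B.3 Proof of Theorem 3.3

By Theorem 3.1 it suffices to compute $\kappa$. In the three correlation models, matrices in a common fibre have equal $\Delta$. For these models, $1+\kappa$ is therefore the infimum of those $s\ge1$ for which

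$$
\sum_j\ln y_{jj}\le s\ln\det Y+C \tag{16}
$$

holds for all $Y\succeq I$ in the model.

**First, consider $\mathcal M_{\rm cor}(G)$ and $\mathcal M_{\rm cov}(G)$.** For the former, (5) gives (16) with $s=1/\rho$. For the latter, (4) and (5) give $\Delta(X)\le(1/\rho-1)\ln\det Y+C$. The matrices in (15) belong to both models. Hence $\kappa=1/\rho-1$ in both cases.

**Second, consider $\mathcal M_{\rm con}(G)$** and put $m=\operatorname{comp}(G)$. Every $Y$ in the model is block diagonal along the components of $G$. If $j$ lies in the component $V$, then $\ln y_{jj}\le\ln\det Y[V]$ by Lemma A.1. Summing over $j$ gives (16) with $s=m$.

Conversely, let $\Lambda$ be the Laplacian of a largest component. Its eigenvalues lie in $[0,q]$, and its kernel is spanned by the all-ones vector. For $t\ge1$, take $Y=(q+1)(\Lambda+t^{-1}I)^{-1}$ on this component and the identity elsewhere. Then $Y\succeq I$ and $\ln\det Y=\ln t+O(1)$. At each of the $m$ vertices of the component, $y_{jj}\ge t/m$. So no $s<m$ satisfies (16).

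**Finally, consider $\mathcal M_{\rm dag}(D)$** and put $m=\operatorname{desc}(D)$. Rescaling coordinates preserves the form of the structural equations. Each $Y\succeq I$ in the model is thus the covariance matrix of such a system, with error variances $d_j$ and $\det Y=\prod_jd_j$. From $Y\succeq I$ we get

$$
d_j=\operatorname{Var}\Big(z_j-\sum_{i\to j}c_{ij}z_i\Big)\ge1+\sum_{i\to j}c_{ij}^2 .
$$

The Cauchy–Schwarz inequality then gives

$$
y_{jj}\le d_j+\Big(\sum_{i\to j}c_{ij}^2\Big)\sum_{i\to j}y_{ii}\le d_j\Big(1+\sum_{i\to j}y_{ii}\Big).
$$

All $d_i\ge1$, so induction along a topological order shows that $y_{jj}\le C\prod_id_i$, where the product runs over $j$ and its ancestors. Each $d_i$ occurs in at most $m$ of these products. This proves (16) with $s=m$.

Conversely, set all $c_{ij}=1$. Give error variance $t\ge1$ to a vertex with $m$ descendants, and error variance one to all other vertices. Then $\det Y=t$, and $y_{jj}\ge t$ at all $m$ descendants. The matrix $Y$ increases with $t$, so a fixed multiple of it is $\succeq I$ for all $t\ge1$. Again no $s<m$ satisfies (16). ∎

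### B.4 Proof of Theorem 3.4

Put $\xi=\operatorname{msr}(\overline G)$. As before, we work with the model point from Lemma A.2.

**First, suppose $\pi<1/\xi$**, that is, $(\xi-1)H_1<H_0$. Choose nonzero vectors $w_1,\dots,w_q\in\mathbb R^\xi$ that are orthogonal on the edges of $G$. After a generic rotation and individual rescaling, $w_j=(1,v_j)$ with $v_j\in\mathbb R^{\xi-1}$. Then $\langle v_i,v_j\rangle=-1$ on every edge. Let $D_s=\operatorname{diag}(v_{1s},\dots,v_{qs})$ for $1\le s\le\xi-1$.

Choose $Y$ as in the first part of B.1. For $k\in B$, keep the location and mask, and replace $\Sigma^{(k)}$ by

$$
\Sigma^{(k)}+\sum_{s=1}^{\xi-1}D_sYD_s\ \succeq\ \Sigma^{(k)} .
$$

The entry of this matrix at an edge $ij$ is $\sigma_{ij}^{(k)}-y_{ij}=0$, so it lies in the same fibre as $aI$.

For $X\succeq I$ and $Z\succeq0$ we have $\det(X+Z)\le\det X\,\det(I+Z)$. Moreover,

$$
\det(I+D_sYD_s)=\det(I+Y^{1/2}D_s^2Y^{1/2})\le(1+\|D_s\|^2)^q\det Y .
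$$

The casewise loss of class $k$ therefore rises by at most $h_k(\xi-1)\ln\det Y+C$. Treat the classes outside $B$ as in B.1. This gives (7) with $\kappa'=\xi-1$, and boundedness follows as it did there.

**Second, suppose $\pi>1/\xi$.** Contaminate the classes in $B$ by Lemma A.3 with $X=I+t\mathbf 1\mathbf 1^\top$, and let $t\to\infty$. Comparison with the matrix $aX$ in every class gives

$$
L\le(H_0+H_1)\ln t+C . \tag{17}
$$

For $k\in B$, Lemma A.3(b) gives $t/(4\sigma_{jj}^{(k)})\le Q_k\le L$. Hence every variance of class $k$ tends to infinity.

Suppose that some $\Sigma^{(l)}$ is bounded along a subsequence. The shared edge entries are then bounded, so the edge correlations of each class $k\in B$ tend to zero. Along a further subsequence, the correlation matrix of each such class converges to a matrix with pattern $\overline G$. This limit has rank at least $\xi$, so it has a nonsingular principal submatrix on a set $S_k$ of size $\xi$. Hence $\Delta(\Sigma^{(k)}[S_k])$ is bounded, and Lemma A.3(b) gives $L\ge\xi H_1\ln t-O(1)$. Since $\xi H_1>H_0+H_1$, this contradicts (17). ∎

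### B.5 Proof of Proposition 3.5

Fix $l\notin B$ and put $Y=\widehat\Sigma^{(l)}$. Let $\Sigma'$ be the tuple $\widehat\Sigma$ with $Y$ replaced by $aI$. Suppose that $\widetilde\Sigma$ follows the model and that $\widehat\Sigma\preceq\widetilde\Sigma\preceq e^s\widehat\Sigma$ in every class. Since $I\preceq Y\preceq(\det Y)I$, in every class we have

$$
\Sigma'\preceq a\widetilde\Sigma\preceq ae^s(\det Y)\,\Sigma' .
$$

Thus $\delta(\Sigma')\le\delta(\widehat\Sigma)+\ln\det Y+\ln a$.

Compare the estimate with the point that uses $\Sigma'$, with location zero and a clean mask in class $l$, and is otherwise unchanged. Lemma A.1 gives

$$
h_l\ln\det Y+Q_l\le\lambda\ln\det Y+C .
$$

Since $\lambda<h_l$, both $Y$ and $Q_l$ are bounded. The location is then bounded by (6), as in B.1. ∎
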